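\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\IG{\mathrm{IG}}
\def\MG{\mathrm{MG}}
\def\x{\bar{x}}
\def\one{\mathbf{1}}
\def\ind{\mathbb{I}}
\def\eps{\varepsilon}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\title{Characterizing Integrated Gradients on All ReLU Networks Without Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribution methods divide the output of a neural network among its inputs, and the Integrated Gradients method (IG) is commonly justified as the only one that obeys certain axioms. For ReLU networks, the known uniqueness theorems assume linearity and leave out the inputs at which the integral defining IG does not exist. We remove both restrictions. For networks built from analytic and ReLU layers, at every input and baseline, exactly one method satisfies completeness, symmetric monotonicity, affine scale invariance, and invariance under splitting a feature into copies. It is IG with an infinitesimal Cauchy perturbation of the path, a formula due to Mertens. We also determine exactly where the axioms force ordinary IG without a splitting axiom, which corrects and strengthens a theorem of Lundstrom and Razaviyayn.
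\end{abstract}

\section{Introduction}
A trained neural network does not report why it made a prediction. Attribution methods address this by giving each input a share of the output. Since there is no ground truth against which to test these shares, a standard approach is to list the properties they ought to have and to prove that only one method has them.

For the Integrated Gradients method \cite{STY}, Lundstrom and Razaviyayn \cite{LR} give four results of this kind. We start from their Theorem~6, which states that completeness, dummy, linearity, and a form of symmetric monotonicity characterize IG on ReLU networks wherever IG is defined. It says nothing when the partial derivatives fail to exist along the path. That case arises in ordinary use: if two equal pixels with equal baselines enter a max-pooling unit, they are tied along the whole path. It also leaves open whether linearity is needed for such networks.

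This paper settles both points. Our results are the following.
\begin{enumerate}
\item Completeness and symmetric monotonicity force IG whenever the gradient is essentially continuous at almost every point of the path, provided the zero model gets zero attribution. In every other case, even the full list of axioms in \cite[Theorems 4 and 6]{LR} fails to determine the attribution (Theorem~\ref{thm:regular}).
\item On all networks, inputs, and baselines, exactly one method satisfies completeness, symmetric monotonicity, affine scale invariance, and splitting invariance. Linearity is a consequence, and none of the four axioms can be dropped. This is our main result (Theorem~\ref{thm:main}, i).
\item The same method is characterized by completeness, linearity, non-decreasing positivity, affine scale invariance, and proportional splitting (Theorem~\ref{thm:main}, ii).
\end{enumerate}

\section{Related Works}
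IG is the machine learning form of the Aumann-Shapley method \cite{AS}. The uniqueness claims that accompanied its introduction \cite{STY} were examined in \cite{LL,LHR} and replaced by the characterizations in \cite{LR}. Merrill et al.\ \cite{Mer} extend IG, assuming linearity, to models with jumps across hyperplanes orthogonal to the axes. Zhang et al.\ \cite{ZZLY} characterize attribution along a prescribed path for models that are continuously differentiable near it.

For differentiable cost functions, Billera and Heath \cite{BH} and Mirman and Tauman \cite{MT} characterized Aumann-Shapley prices using additivity. Samet, Tauman, and Zang \cite{STZ} extended these prices to certain nonsmooth costs. Young \cite{Y1} showed that in the differentiable case symmetric monotonicity makes additivity unnecessary. The positive half of our Theorem~\ref{thm:regular} carries his argument over to networks.

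For games with kinks along the diagonal, Mertens \cite{M} constructed a value using Cauchy perturbations. The formula we characterize is his. The closest uniqueness result is that of Haimanko \cite{H1}, who characterized the corresponding prices, assuming additivity, on piecewise linear costs and on a class of convex costs. Related theorems for market games appear in \cite{H2,Ed}. Part ii of Theorem~\ref{thm:main} is a counterpart of Haimanko's theorem for networks, which need be neither piecewise linear nor convex. Part i is, to our knowledge, the first characterization of Mertens's formula that assumes no additivity.

\section{Preliminaries}
We fix notation, state the axioms, and describe the gradient of a network near a straight path.

\subsection{Models and Attribution Methods}
For an input $\x\in\R^n$ and a baseline $x'\in\R^n$, let $[\x,x']$ be the box with these opposite corners. Put $v=\x-x'$ and $\gamma(t)=x'+tv$. The coordinates in $J=\{i:v_i\ne0\}$ are called \textit{moving}. On the box and its affine hull, ``a.e.'' refers to $|J|$-dimensional Lebesgue measure. We write $\one$ for the all-ones vector, $\odot$ for the entrywise product, and $\ind[\cdot]$ for an indicator.

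A \textit{model} on $[\x,x']$ is a real-valued function
\[
F=S^l\circ F^l\circ\dots\circ S^1\circ F^1,
\]
where $F^1$ is real-analytic near the box, the other $F^k$ are real-analytic everywhere, and each $S^k$ applies either ReLU or the identity to each coordinate. This covers both classes $\mathcal F^1$ and $\mathcal F^2$ of \cite{LR}. Models are locally Lipschitz, and they are closed under sums, products, maxima, minima, and affine substitutions. All proofs below remain valid if $F^1$ is also required to be analytic everywhere.

A \textit{baseline attribution method} (BAM) in dimension $n$ assigns a vector $A(\x,x',F)\in\R^n$ to every such triple. It depends on the function $F$ and not on its representation. A \textit{global} BAM consists of one BAM in each dimension.

\subsection{Axioms}
We use the following standard axioms; see \cite{LR} for their motivation.
\begin{enumerate}[series=ax]
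\item \textit{Completeness}: $\sum_iA_i(\x,x',F)=F(\x)-F(x')$.
\item \textit{Linearity}: $A(\x,x',F)$ is linear in $F$.
\item \textit{Dummy}: $A_i(\x,x',F)=0$ if $F$ does not depend on $x_i$.
\item \textit{Non-Decreasing Positivity (NDP)}: $A(\x,x',F)\ge0$ if $F$ is non-decreasing along every coordinatewise monotone path from $x'$ to $\x$.
\item \textit{Affine Scale Invariance (ASI)}: $A(T\x,Tx',F\circ T^{-1})=A(\x,x',F)$ whenever $T$ replaces one coordinate $x_i$ by $cx_i+d$, with $c\ne0$.
\item \textit{Symmetric Monotonicity}: $A_i(\x,x',F)=0$ for $i\notin J$, and for $i,j\in J$,
\[
\partial_iF\le\partial_jG\ \text{ a.e.\ on }[\x,x']\quad\Longrightarrow\quad \frac{A_i(\x,x',F)}{v_i}\le\frac{A_j(\x,x',G)}{v_j}.
\]
\end{enumerate}
Axiom 6 is Young's axiom with the derivatives compared almost everywhere. On analytic models it is axiom 8b of \cite{LR}. On general models it implies their axiom 8c, which compares short secants at every point.

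\subsection{Integrated Gradients Near a Kink}
When the integrals exist, IG is given by $\IG_i=0$ for $i\notin J$ and
\[
\IG_i(\x,x',F)=v_i\int_0^1\partial_iF(\gamma(t))\,dt\qquad(i\in J).
\]
Existence of these integrals does not ensure good behavior. Let $F$ be the median of $x_1,x_2,x_3$, with $x'=0$ and $\x=\one$. At a point of the diagonal, changing one coordinate leaves the median unchanged. All partial derivatives therefore exist and vanish on the path, and $\IG=0$, although $F(\one)-F(0)=1$. So IG violates completeness on the set where it is defined, and the domain in \cite[Theorems 4 and 6]{LR} has to be changed.

We will instead evaluate the gradient next to the path. Let $V=\{u\in\R^n:\sum_iu_i=0\}$, and let $\Pi$ be the orthogonal projection onto $V$.

\begin{lemma}\label{lem:tangent}
Let $F$ be a model on $[0,1]^n$. There are a bounded Borel version of its a.e.\ gradient, again written $\nabla F$, an open set $\Omega\subseteq(0,1)\times V$ of full measure, and a continuous map $\Gamma:\Omega\to\R^n$ such that:
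\begin{enumerate}[label=(\alph*)]
\item $\nabla F(t\one+\eps u)\to\Gamma(t,u)$ as $\eps\downarrow0$, locally uniformly on $\Omega$. Both $\Omega$ and $\Gamma$ are invariant under positive scaling of $u$.
\item For all but finitely many $t$, the function $\sum_i\partial_iF$ is continuous at $t\one$, with value $\frac{d}{dt}F(t\one)$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:tangent}.

\section{Characterizing IG on Regular Triples}
We first ask how far the existing axioms reach. For a locally bounded measurable function $f$ on the affine hull of the box, let $f^*(x)$ and $f_*(x)$ be the limits of its essential supremum and infimum over balls shrinking to $x$.

\begin{definition}[Regular Triple]
A triple $(\x,x',F)$ is regular if $(\partial_iF)^*(\gamma(t))=(\partial_iF)_*(\gamma(t))$ for every $i\in J$ and almost every $t\in[0,1]$.
\end{definition}

For example, a triple is regular if $F$ is analytic near almost every point of the path.

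\begin{theorem}[Exact Domain of the Characterization of IG]\label{thm:regular}
Fix $n$ and a triple $(\x,x',F)$. The following are equivalent:
\begin{enumerate}[label=\roman*.]
\item The triple is regular.
\item IG exists at the triple, and it agrees there with every BAM that satisfies completeness, symmetric monotonicity, and $A(\x,x',0)=0$.
\item All BAMs satisfying axioms 1--6 agree at the triple.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:regular}. There we also check that i $\Rightarrow$ ii holds with the secant axiom 8c of \cite{LR} in place of axiom 6. On regular triples, then, linearity can be deleted from \cite[Theorem 6 ii]{LR}, and dummy is needed only for the zero model. The proportionality axiom of \cite[Theorem 4]{LR} follows from axiom 6, so adding it to iii changes nothing.

Even differentiability at every point of the path does not imply regularity. Take $x'=0$, $\x=\one$, and
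\[
F(x)=\relu(x_1-x_2)-\relu\big(x_1-x_2-(x_2-x_3)^2\big).
\]
Since $0\le F\le(x_2-x_3)^2$, this model is differentiable on the diagonal, with gradient zero. But $\partial_1F=\ind[0<x_1-x_2<(x_2-x_3)^2]$ has envelopes $1$ and $0$ there. Hence axioms 1--6 do not determine its attribution.

\section{Characterizing the Extension of IG to All Networks}
By Theorem~\ref{thm:regular}, uniqueness on all triples requires a further axiom. We describe the method first and then the axiom that selects it.

\subsection{The Mertens Gradients}
\begin{definition}[Mertens Gradients Method]
Let $U$ be uniform on $[0,1]$ and let $Z_1,\dots,Z_n$ be standard Cauchy variables, all independent. Set $\MG_i=0$ for $i\notin J$, and
\begin{equation}\label{eq:MG}
\MG_i(\x,x',F)=v_i\lim_{\eps\downarrow0}\E\,\partial_iF\big(\gamma(U)+\eps\,v\odot Z\big)\qquad(i\in J),
\end{equation}
where the integrand is taken to be zero outside $[\x,x']$.
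\end{definition}

The random point has a density on the affine hull of the box, so the expectation is well defined. Rescaling the moving coordinates reduces \eqref{eq:MG} to the case $x'=0$, $\x=\one$. In that case Lemma~\ref{lem:tangent} and bounded convergence show that the limit exists and that
\begin{equation}\label{eq:MGcube}
\MG(\one,0,F)=\E\,\Gamma(U,\Pi Z).
\end{equation}
On regular triples $\MG=\IG$. For the median, $\MG=(\frac13,\frac13,\frac13)$.

\subsection{Characterization by Splitting}
Suppose a feature is recorded several times, and the model reads a weighted average of the copies. The copies together should receive what the original feature received.

Call an $n\times N$ matrix $\pi$ an \textit{averaging map} if its entries are non-negative, each row sums to $1$, and each column has at most one nonzero entry. Permutations and the deletion of unused features are special cases. Say that $\bar y,y'\in\R^N$ \textit{copy} $\x,x'$ if $\bar y_k=\x_i$ and $y'_k=x'_i$ whenever $\pi_{ik}>0$. For all such data, consider the following requirements on a global BAM.
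\begin{enumerate}[resume=ax]
\item \textit{Splitting Invariance}: $\sum_{k:\pi_{ik}>0}A_k(\bar y,y',F\circ\pi)=A_i(\x,x',F)$ for every $i$.
\item \textit{Proportional Splitting}: $A(\bar y,y',F\circ\pi)=\pi^{\top}A(\x,x',F)$.
\end{enumerate}
Axiom 8 is a version of the consistency axiom of cost-sharing \cite{MT}. It implies axiom 7, which does not specify how the copies divide their total.

\begin{theorem}[Characterization on All Networks]\label{thm:main}
Let $A$ be a global BAM. The following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A$ satisfies completeness, symmetric monotonicity, ASI, and splitting invariance.
\item $A$ satisfies completeness, linearity, NDP, ASI, and proportional splitting.
\item $A$ is the Mertens Gradients method.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The main difficulty is that Young's argument compares a derivative with polynomials, which cannot distinguish the two sides of a kink containing the path. We compare it with sums of step functions $\ind[\ell\cdot x>\theta s]$ instead. Here the scale $s=\sum_j|a_j-b_j|$ is built from auxiliary features, whose attributions cancel in pairs. Completeness then becomes a functional equation whose Lipschitz solutions are additive. This yields a measure on the directions transverse to the path, and splitting identifies it with the direction law of a Cauchy vector.

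\subsection{Independence of the Axioms}
For each axiom in part i, some method other than $\MG$ satisfies the remaining three.
\begin{itemize}
\item \textit{Completeness.} Take $A=0$.
\item \textit{Symmetric monotonicity.} Insert a factor $U$ in the expectation in \eqref{eq:MG}. The resulting entries sum to $\int_0^1t\,\frac d{dt}F(\gamma(t))\,dt$. If this is nonzero, rescale them to sum to $F(\x)-F(x')$, and otherwise use $\MG$. At $(\one,0,x_1+x_2^2)$ this gives $(\frac67,\frac87)$ instead of $(1,1)$.
\item \textit{ASI.} Perturb each moving coordinate by $\eps Z_i$ instead of $\eps v_iZ_i$. For $F=\max(x_1,x_2,x_3/\delta)$, $x'=0$, and $\x=(1,1,\delta)$, the third attribution tends to $\frac12$ as $\delta\downarrow0$, whereas $\MG_3=\frac13$.
\item \textit{Splitting invariance.} Appendix~\ref{app:regular} gives two BAMs in dimension $3$ that satisfy axioms 1--6 and disagree on the median. Use one that differs from $\MG$, and use $\MG$ in the other dimensions.
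\end{itemize}

\section{Conclusion}
Table~\ref{tab} compares our characterizations with the one we started from.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Assumptions & \cite[Thm.\ 6 ii]{LR} & Thm.\ \ref{thm:regular} ii & Thm.\ \ref{thm:main} i & Thm.\ \ref{thm:main} ii\\
\hline\hline
Completeness & x & x & x & x\\ \hline
Linearity & x & - & - & x\\ \hline
Dummy & x & $F=0$ only & - & -\\ \hline
NDP & - & - & - & x\\ \hline
ASI & - & - & x & x\\ \hline
Symmetric Monotonicity & secant & either form & a.e. & -\\ \hline
Splitting & - & - & axiom 7 & axiom 8\\ \hline\hline
Triples covered & regular & regular & all & all\\ \hline
\end{tabular}
\caption{The axioms used by each characterization. The domain listed for \cite{LR} is the corrected one.}\label{tab}
\end{table}

The familiar axioms single out IG precisely on regular triples. Once attributions must also be unaffected by duplicating features, there is a single method on all triples, and its linearity need not be assumed. Theorem~\ref{thm:main} does rely on the a.e.\ form of monotonicity. We do not know whether the secant form would suffice, or whether part i extends to the convex costs of \cite{H1}.

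\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:tangent}}\label{app:tangent}
\begin{proof}
We regard $F$ as a continuous selection of smooth functions, as in \cite{Sch}. Replacing each ReLU by zero or the identity, in all possible ways, gives finitely many functions $F_\sigma$, analytic near the cube. At each $x$ some index is \textit{active}, meaning that $F_\sigma(x)=F(x)$. Define $\nabla F(x)=\nabla F_\sigma(x)$ for the first active $\sigma$ in a fixed ordering. This is the true gradient a.e., since the Lipschitz function $F-F_\sigma$ has gradient zero a.e.\ on its zero set.

Each of the analytic functions
\[
t\mapsto(F_\sigma-F_{\sigma'})(t\one),\qquad t\mapsto|\nabla(F_\sigma-F_{\sigma'})(t\one)|^2
\]
either vanishes identically on $[0,1]$ or has finitely many zeros there. Remove the zeros of those of the second kind from $(0,1)$, and let $I$ be one of the remaining intervals. By continuity, the set $\Sigma$ of indices active at $t\one$ is the same for all $t\in I$, and only indices in $\Sigma$ are active near these points. For $\sigma\in\Sigma$ and $t\in I$ we have $\one\cdot\nabla F_\sigma(t\one)=\frac d{dt}F(t\one)$. This proves (b).

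Call $\sigma,\sigma'\in\Sigma$ equivalent if their gradients agree along the diagonal. Over $I$, let $\Omega$ consist of the $(t,u)$ such that $\nabla(F_\sigma-F_{\sigma'})(t\one)\cdot u\ne0$ for all inequivalent $\sigma,\sigma'\in\Sigma$. These gradient differences are nonzero vectors in $V$. So $\Omega$ is open, has full measure, and is invariant under positive scaling of $u$.

Take a small ball $B$ around a point of $\Omega$ and a small $\eps_0>0$. On the connected set $\{t\one+\eps u:(t,u)\in B,\ 0<\eps<\eps_0\}$, inequivalent indices in $\Sigma$ satisfy
\[
(F_\sigma-F_{\sigma'})(t\one+\eps u)=\eps\,\nabla(F_\sigma-F_{\sigma'})(t\one)\cdot u+O(\eps^2)\ne0.
\]
The subsets on which the various classes have an active member are thus disjoint, and they are relatively closed. By connectedness only one class occurs. For $\sigma$ in that class, $\nabla F(t\one+\eps u)=\nabla F_\sigma(t\one)+O(\eps)$ uniformly on $B$. This proves (a).
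\end{proof}

\section{Proof of Theorem~\ref{thm:regular}}\label{app:regular}
\begin{proof}
All three statements hold if $J$ is empty, so relabel the coordinates to make $J=\{1,\dots,d\}$ with $d\ge1$. The implication ii $\Rightarrow$ iii is immediate.

(i $\Rightarrow$ ii) We first treat polynomials, following the idea of \cite{Y1}. For a polynomial $p$ in $x_1,\dots,x_d$, choose $i\in J$ and a polynomial $P$ in these variables with $\partial_iP=p$, and put
\[
M(p)=\frac{A_i(\x,x',P)}{v_i}-\int_0^1p(\gamma(t))\,dt.
\]
By symmetric monotonicity, this does not depend on the choices. We have $M(0)=0$, and completeness gives $\sum_{i\le d}v_iM(\partial_iP)=0$ for every $P$. Given $p\ne0$, let $P$ be its termwise antiderivative in $x_d$. For $i<d$, the polynomial $\partial_iP$ is zero or has a lexicographically smaller leading monomial than $p$. Induction on the leading monomial gives $M(p)=0$.

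Now let $f=\partial_iF$ with $i\in J$, and work on a slightly larger compact box in the affine hull of $[\x,x']$. The function $f^*$ is bounded and upper semicontinuous, so it is a decreasing limit of continuous functions. Also $f\le f^*$ a.e. By monotone convergence and the Weierstrass theorem, there are polynomials $p\ge f^*$ whose integrals along $\gamma$ approach that of $f^*$. Comparing $F$ with their antiderivatives, and arguing likewise from below, we obtain
\[
\int_0^1f_*(\gamma(t))\,dt\le\frac{A_i(\x,x',F)}{v_i}\le\int_0^1f^*(\gamma(t))\,dt.
\]
An a.e.\ bound on $f$ in a ball bounds all secants of $F$ in direction $i$ in that ball. Hence, at a point where $f_*=f^*$, the partial derivative exists and equals their common value. For a regular triple, the two bounds therefore both equal $\IG_i/v_i$.

This argument also works with the secant axiom 8c of \cite{LR}. In the last comparison, the difference of the two models is monotone in $x_i$ on the larger box, so their secants are ordered. For polynomials with $\partial_iP=\partial_jP'$, the short secants of $P$ in direction $i$ lie below those of $P'+\eps x_j$ in direction $j$. Adding $\eps x_j$ leaves the secants in the other directions unchanged, so by completeness it adds $\eps v_j$ to $A_j$. Letting $\eps\downarrow0$ and exchanging the roles of $P$ and $P'$ shows that $M$ is still well defined.

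(iii $\Rightarrow$ i) For each nonempty set $J'$ of coordinates, choose absolutely continuous probability measures $\mu_k$ on $[0,1]^{J'}$ that converge weakly to the uniform measure on the diagonal. For a triple $(\bar y,y',G)$ with moving set $J'$, let $\tilde G(z)=G(y'+(\bar y-y')\odot z)$, a model on $[0,1]^{J'}$. Fix a free ultrafilter $\mathcal U$ on the positive integers and define
\[
A_j(\bar y,y',G)=\lim_{k\to\mathcal U}\int\partial_j\tilde G\,d\mu_k\quad(j\in J'),\qquad A_j(\bar y,y',G)=0\quad(j\notin J').
\]
Put $A=0$ when no coordinate moves. Axioms 2--6 hold by construction. Completeness follows from weak convergence, because by Lemma~\ref{lem:tangent}(b) the bounded function $\sum_j\partial_j\tilde G$ is continuous at almost every point of the diagonal.

Suppose $(\x,x',F)$ is not regular. Then for some $i\in J$, the function $f=\partial_i\tilde F$ satisfies $\int_0^1f^*(t\one)dt>\int_0^1f_*(t\one)dt$. Divide the diagonal into $k$ equal open segments. Within distance $1/k$ of each segment, choose a subset of the cube of positive measure on which $f$ exceeds the supremum of $f^*$ over that segment minus $1/k$. Let $\mu_k$ be the average of the uniform distributions on these $k$ sets. These measures converge weakly as required, and the resulting method has $A_i(\x,x',F)\ge\int_0^1f^*(t\one)dt$. The same construction for $-f$ gives a method with $A_i(\x,x',F)\le\int_0^1f_*(t\one)dt$. The two methods disagree.
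\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The Mertens Gradients Satisfy the Axioms}
Linearity, NDP, ASI, and symmetric monotonicity can be read off from \eqref{eq:MG}. Completeness follows from \eqref{eq:MGcube}, since Lemma~\ref{lem:tangent} gives $\sum_i\Gamma_i(t,u)=\frac d{dt}F(t\one)$ a.e.

Let $\pi$ be an averaging map. A convex combination of independent standard Cauchy variables is standard Cauchy, and the rows of $\pi$ have disjoint supports. So $\pi$ carries the random point in \eqref{eq:MG} for $(\bar y,y')$ to a point distributed as the one for $(\x,x')$. For a moving $k$ we have $\partial_k(F\circ\pi)=\pi_{ik}(\partial_iF)\circ\pi$ a.e.\ if $\pi_{ik}>0$, and this derivative is zero if column $k$ vanishes. The probability of leaving the box tends to zero with $\eps$. Proportional splitting follows, so iii implies i and ii.

\subsection{Setup for Uniqueness}
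From now on $A$ satisfies i or ii. Two models that agree on the box receive the same attribution: under i by monotonicity, and under ii by NDP applied to both signs of their difference. We may therefore assume that $F$ does not depend on the non-moving coordinates. These receive zero, by axiom 6 or 8, and splitting invariance lets us delete them. By ASI it then suffices to consider $x'=0$ and $\x=\one$. We write $A(F)$ for $A(\one,0,F)$.

For a variable $z$ of a unit cube, let $\D_z$ be the closure in $L^\infty$ of the vector space $\{\partial_zF:F\text{ a model}\}$. It contains all continuous functions. Inequalities between its members are meant a.e.

\begin{lemma}\label{lem:basic}
The rule $L_z(\partial_zF)=A_z(F)$ defines $1$-Lipschitz maps $L_z:\D_z\to\R$ such that:
\begin{enumerate}[label=(L\arabic*)]
\item $\sum_zL_z(\partial_zF)=F(\one)-F(0)$.
\item $L_z$ is monotone, and $L_z(cf+d)=cL_z(f)+d$ for all $c,d\in\R$.
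\item $L_k(f\circ\pi)=L_i(f)$ if $f\in\D_i$, $\pi$ is an averaging map, and $\pi_{ik}>0$.
\item $L_z(f)=\int_0^1f(t\one)\,dt$ for continuous $f$.
\end{enumerate}
Under ii, each $L_z$ is linear. Under i, we have
\begin{equation}\label{eq:S}
f\in\D_z,\quad g\in\D_{z'},\quad f\le g\quad\Longrightarrow\quad L_z(f)\le L_{z'}(g).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to check the properties on derivatives of models. Indeed, (L2) makes $L_z$ $1$-Lipschitz there, and every property passes to uniform limits. Property (L1) is completeness.

Assume i. Symmetric monotonicity shows that $L_z$ is well defined and satisfies \eqref{eq:S}. Adding a multiple of $z$ to $F$ changes no other partial derivative, so completeness gives $L_z(f+d)=L_z(f)+d$.

For homogeneity, let $c\ne0$, and obtain $G$ from $F$ by substituting $(z_1+z_2)/2$ for $z$. Since $\partial_{z_1}G=\partial_{z_2}G$, axioms 6 and 7 give $A_{z_2}(G)=A_z(F)/2$, and likewise $A_{z_1}(cG)=A_z(cF)/2$. Let $T$ divide $z_2$ by $c$. On $[T\one,0]$ we have $\partial_{z_1}(cG\circ T^{-1})=\partial_{z_2}(G\circ T^{-1})$, and these two coordinates have displacements $1$ and $1/c$. Symmetric monotonicity and ASI give $A_{z_1}(cG)=cA_{z_2}(G)$. Hence $A_z(cF)=cA_z(F)$. Taking $F=0$ and $c=2$ gives $A(0)=0$, which completes (L2).

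Splitting invariance now reads $L_i(f)=\sum_{k:\pi_{ik}>0}\pi_{ik}L_k(f\circ\pi)$. The values $L_k(f\circ\pi)$ coincide by \eqref{eq:S}, which proves (L3). Property (L4) follows from Theorem~\ref{thm:regular} for polynomials.

Assume ii. For a probability vector $q$ and a polynomial $G$ in one variable, proportional splitting and completeness give $A(G(q\cdot x))=(G(1)-G(0))q$, which is the IG attribution. Such models span the polynomials, so $A=\IG$ on polynomials. If $\partial_zF\ge0$, then $F+K\sum_{z'\ne z}z'$ is non-decreasing for large $K$, and NDP gives $A_z(F)\ge0$. So $L_z$ is well defined, linear, and monotone, and (L2) and (L4) follow. Property (L3) follows from proportional splitting.
\end{proof}

By (L3), we may rename variables and add unused ones. We do so without comment.

\subsection{An Auxiliary Scale}
\begin{lemma}\label{lem:shapley}
If $h$ depends only on the set $S_z$ of variables whose values exceed that of $z$, then $h\in\D_z$, and $L_z(h)$ is the Lebesgue integral of $h$ over the cube.
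\end{lemma}
\begin{proof}
A game $\omega$ on the set of variables, with $\omega(\emptyset)=0$, can be written uniquely as $\omega(S)=\sum_{\emptyset\ne B\subseteq S}c_B$. Its Lov\'asz extension $\hat\omega(x)=\sum_Bc_B\min_{j\in B}x_j$ is a model, and $\partial_z\hat\omega=\omega(S_z\cup\{z\})-\omega(S_z)$ a.e.

Young's theorem \cite{Y2} states that the Shapley value is the only rule on the games with a given finite player set that is efficient, commutes with permutations, and is monotone in each player's marginal contributions. By (L1)--(L3), $\omega\mapsto A(\hat\omega)$ is such a rule. Apply this to the game with $\omega(S)=0$ and $\omega(S\cup\{z\})=h(S)$ for $z\notin S$. The Shapley value of $z$ is the mean of $h$ under a uniformly random ordering of the variables, which is its integral over the cube.
\end{proof}

Given $m\ge1$, introduce variables $w=(a_1,b_1,\dots,a_m,b_m)$ and put
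\[
s=\sum_{j=1}^m|a_j-b_j|.
\]
Write $\range(y)=\max_iy_i-\min_iy_i$. The next lemma shows that little weight falls on configurations in which other variables are spread out far beyond the scale $s$.

\begin{lemma}\label{lem:tight}
Let $y_1,\dots,y_k$, with $k\ge2$, be variables not in $w$. After adding one more variable, there is $f\in\D_{y_1}$ with
\[
f\ge\ind[\range(y)>8km\,s]\qquad\text{and}\qquad L_{y_1}(f)\le28k^2/m.
\]
\end{lemma}
\begin{proof}
Call the extra variable $z$. Let $I_j$ be the interval with endpoints $a_j$ and $b_j$, and let $h(\zeta)=\ind[\zeta\notin\bigcup_jI_j]$. For $\beta\in\{1,\dots,2m\}^k$ with mean $\bar\beta$, put
\[
q^\beta=\frac1k\one+\frac{\beta-\bar\beta\one}{4km}.
\]
This is a probability vector whose entries are at least $1/(2k)$. Writing $\E_\beta$ for the average over $\beta$, define
\[
F=\E_\beta\int_z^{q^\beta\cdot y}h(\zeta)\,d\zeta.
\]
Inclusion-exclusion expresses $F$ through maxima and minima of linear functions, so $F$ is a model. Also $F(0)=F(\one)=0$. Take $f=4k\,\partial_{y_1}F$, so that $f\ge2\,\E_\beta h(q^\beta\cdot y)\ge0$.

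Suppose $\range(y)>8kms$. Some $y_l$ differs from the mean of $y$ by more than $4kms$. As $\beta_l$ varies with the other entries fixed, $q^\beta\cdot y$ runs through $2m$ points spaced more than $s$ apart. Each $I_j$ contains at most one of them. Thus $\E_\beta h(q^\beta\cdot y)\ge\frac12$, and $f\ge1$.

To bound $L_{y_1}(f)$, we bound the attributions of the other variables. We have $\partial_zF=-h(z)$. For a variable $e$ in $w$ we have $|\partial_eF|\le h_e$, where $h_e$ indicates that $e$ lies in none of the other $m-1$ intervals and lies between the least and greatest of $y_1,\dots,y_k,z$. Apply Lemma~\ref{lem:shapley}, using symmetry about $r=\frac12$ and the bound $2r(1-r)\ge r$ on $[0,\frac12]$:
\begin{align*}
L_z(h(z))&=\int_0^1(1-2r(1-r))^m\,dr\le\frac2m,\\
L_e(h_e)&=\int_0^1(1-2r(1-r))^{m-1}\big(1-r^{k+1}-(1-r)^{k+1}\big)\,dr\\
&\le2(k+1)\int_0^1r(1-r)^{m-1}\,dr=\frac{2(k+1)}{m(m+1)}.
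\end{align*}
By (L1) and (L2), $\sum_lL_{y_l}(\partial_{y_l}F)\le(4k+6)/m$. Every term of this sum is non-negative. Hence $L_{y_1}(f)\le4k(4k+6)/m\le28k^2/m$.
\end{proof}

\subsection{Recovering Additivity}
\begin{lemma}\label{lem:liouville}
Let $\Psi:\R^N\to\R$ be Lipschitz, with $\Psi(0)=0$. Let $d_1,\dots,d_n\in\R^N$ have nonzero entries, and suppose that for each $\alpha\ne\beta$ the $n$ numbers $|d_{i\alpha}/d_{i\beta}|$ are distinct. If
\begin{equation}\label{eq:fe}
\sum_{i=1}^n\Psi(d_i\odot c)=0\qquad\text{for all }c\in\R^N,
\end{equation}
then $\Psi(c)=\sum_\alpha\Psi(c_\alpha e_\alpha)$, where $e_\alpha$ are the standard basis vectors.
\end{lemma}
\begin{proof}
Fix $\alpha\ne\beta$. Let $c^\alpha$, $c^\beta$, and $c^{\alpha\beta}$ denote $c$ with the indicated entries set to zero, and put
\[
\Delta(c)=\Psi(c)-\Psi(c^\alpha)-\Psi(c^\beta)+\Psi(c^{\alpha\beta}).
\]
It suffices to prove $\Delta=0$, since the claim then follows by induction on the number of nonzero entries of $c$. The function $\Delta$ satisfies \eqref{eq:fe}, and $|\Delta(c)|\le K\min(|c_\alpha|,|c_\beta|)$ for some $K$. Split $\Delta$ into its $2^N$ components that are even or odd in each variable. Each component satisfies the same equation and bound. So we may assume that $\Delta$ is one of them, and by continuity need only show that it vanishes on the open positive orthant.

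On that orthant use the coordinates $p=\log(c_\alpha/c_\beta)$ and $q=(\log c_j)_{j\ne\alpha}$, and set $Y(p,q)=\Delta(c)/\sqrt{c_\alpha c_\beta}$. Then
\[
|Y(p,q)|\le Ke^{-|p|/2},\qquad\sum_i\lambda_iY(p+p_i,q+q_i)=0,
\]
where $(p_i,q_i)$ are the coordinates of the entrywise absolute value of $d_i$, and $\lambda_i=\pm|d_{i\alpha}d_{i\beta}|^{1/2}\ne0$. The $p_i$ are distinct by hypothesis.

For $|\operatorname{Im}\zeta|<\frac12$, the function $Y_\zeta(q)=\int Y(p,q)e^{-\mathrm i\zeta p}dp$ is bounded and continuous. Let $\widehat Y_\zeta$ be its Fourier transform in $q$, a tempered distribution. For each test function $\psi$, the pairing $\langle\widehat Y_\zeta,\psi\rangle$ is holomorphic in $\zeta$ on this strip. The equation becomes
\[
P(\zeta,\xi)\,\widehat Y_\zeta=0,\qquad P(\zeta,\xi)=\sum_i\lambda_ie^{\mathrm i\zeta p_i+\mathrm i\xi\cdot q_i}.
\]
Fix $\xi_0$. Since the $p_i$ are distinct, $P(\cdot,\xi_0)$ does not vanish identically on $\R$. So $P$ has no zero on $I\times B$, for some real open interval $I$ and some ball $B$ around $\xi_0$. For $\psi\in C_c^\infty(B)$, the pairing vanishes for $\zeta\in I$, and hence throughout the strip. As $\xi_0$ was arbitrary, $Y_\zeta=0$ for all real $\zeta$. Therefore $Y=0$.
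\end{proof}

For the rest of the proof we work on the cube with variables $(\tau,x_1,\dots,x_n,w)$, where $n\ge3$, and we write $L=L_{x_1}$. A \textit{ridge function} is a function
\[
R=g(\tau)\,\ind[\ell\cdot x>\theta s],
\]
where $g$ is a polynomial, $\theta\in\R$, and the \textit{direction} $\ell\in V$ has $\ell_1>0$. It lies in $\D_{x_1}$, being the $x_1$-derivative of $g(\tau)\relu(\ell\cdot x-\theta s)/\ell_1$.

Call directions $\ell^1,\dots,\ell^N$ \textit{generic} if all their entries are nonzero and, for each $\alpha\ne\beta$, the $n$ numbers $|\ell_i^\alpha/\ell_i^\beta|$ are distinct. Since $n\ge3$, any two coordinates are linearly independent on $V$. Hence almost every tuple of unit directions is generic.

\begin{lemma}\label{lem:add}
For ridge functions $R_1,\dots,R_N$ with generic directions, $L(\sum_\alpha c_\alpha R_\alpha)=\sum_\alpha c_\alpha L(R_\alpha)$.
\end{lemma}
\begin{proof}
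Only case i needs proof. Put $\Psi(c)=L(\sum_\alpha c_\alpha R_\alpha)$, a Lipschitz function, and apply (L1) to
\[
F=\sum_\alpha c_\alpha\,g_\alpha(\tau)\relu(\ell^\alpha\cdot x-\theta_\alpha s).
\]
This model vanishes on the diagonal. So does the continuous function $\partial_\tau F$, and thus $\tau$ contributes zero by (L4). Since $\partial_{a_j}F=-\partial_{b_j}F$, the contributions of $a_j$ and $b_j$ cancel by \eqref{eq:S} and (L2). Finally, $\partial_{x_i}F=\sum_\alpha\ell_i^\alpha c_\alpha R_\alpha$, so by \eqref{eq:S} the variable $x_i$ contributes $\Psi(d_i\odot c)$, where $d_{i\alpha}=\ell_i^\alpha$. Hence \eqref{eq:fe} holds. Lemma~\ref{lem:liouville} and (L2) finish the proof.
\end{proof}

\subsection{Identifying the Cauchy Law}
Let $\nu$ be the law of $\Pi Z/|\Pi Z|$ on the unit sphere of $V$, and let $C_0$ denote continuous functions vanishing at infinity.

\begin{lemma}\label{lem:measure}
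For each $n\ge3$ and $m\ge1$, there is a finite positive measure $\mu$ on $[0,1]\times V$ such that
\begin{equation}\label{eq:rep}
\phi(\tau,\Pi x/s)\in\D_{x_1}\quad\text{and}\quad L\big(\phi(\tau,\Pi x/s)\big)=\int\phi\,d\mu\qquad\text{for all }\phi\in C_0([0,1]\times V).
\end{equation}
Moreover, $\mu\{u=0\}=0$, and the image of $\mu$ under $(t,u)\mapsto(t,u/|u|)$ is $\eta\otimes\nu$, where $\eta$ is dominated by Lebesgue measure on $[0,1]$ and has mass at least $1-224/m$.
\end{lemma}
\begin{proof}
\underline{Step 1: a single ridge function.} Throughout, $g$ is a polynomial that is non-negative on $[0,1]$. With two new variables $y_1,y_2$, define
\[
M_g(\theta)=L_{y_1}\big(g(\tau)\,\ind[y_1-y_2>\theta s]\big).
\]
This is bounded and non-increasing in $\theta$. So $\rho_g=-dM_g$ is a finite positive measure on $\R$, and it does not depend on $n$. For $\theta\ge16m$, Lemma~\ref{lem:tight} with $k=2$ and (L2) give $M_1(\theta)\le112/m$ and $1-M_1(-\theta)\le112/m$. Thus
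\begin{equation}\label{eq:mass}
\rho_1(\R)\ge1-224/m.
\end{equation}
Put $\kappa(\ell)=\frac12\|\ell\|_1$. For a direction $\ell$ we have $\ell\cdot x=\kappa(\ell)(y_1-y_2)$, where $y_1$ and $y_2$ are weighted averages of the $x_i$ with $\ell_i>0$ and $\ell_i<0$, respectively. Since $\ell_1>0$, (L3) gives
\begin{equation}\label{eq:ridge}
L\big(g(\tau)\,\ind[\ell\cdot x>\theta s]\big)=M_g(\theta/\kappa(\ell)).
\end{equation}

\underline{Step 2: construction of $\mu$.} Let $\mathcal T$ be the real vector space of functions
\[
\varphi(u)=\int_Ve^{\mathrm i\xi\cdot u}\psi(\xi)\,d\xi,\qquad\psi\in C_c^\infty(V\setminus\{0\}),\quad\psi(-\xi)=\overline{\psi(\xi)}.
\]
It is dense in $C_0(V)$, because $C_c^\infty(V\setminus\{0\})$ is dense in $L^1$ and Fourier transforms of $L^1$ functions are dense in $C_0$. Let $S^+=\{\ell\in V:|\ell|=1,\ \ell_1>0\}$, and put
\[
\varphi_\ell(r)=\int_\R e^{\mathrm i\lambda r}\psi(\lambda\ell)|\lambda|^{n-2}d\lambda.
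\]
These are real Schwartz functions, with bounds uniform in $\ell$. In polar coordinates,
\[
\varphi(u)=\int_{S^+}\varphi_\ell(\ell\cdot u)\,d\ell=\int\ind[\ell\cdot u>\theta]\,d\sigma(\ell,\theta),\qquad d\sigma=\varphi_\ell'(\theta)\,d\theta\,d\ell,
\]
and $\sigma$ is a finite signed measure.

We discretize this integral by sampling, as in \cite{Bar}. For $\varphi\ne0$, draw $(\ell^\alpha,\theta_\alpha)$ independently from $|\sigma|/\|\sigma\|$, and let $\epsilon_\alpha$ be the sign of the density of $\sigma$ at that point. By the Vapnik-Chervonenkis theorem \cite{VC}, empirical frequencies converge almost surely, uniformly over all half-spaces of a Euclidean space. Applied to the samples of each sign, it shows that almost surely
\[
\frac{\|\sigma\|}N\sum_{\alpha\le N}\epsilon_\alpha\,\ind[\ell^\alpha\cdot u>\theta_\alpha]\longrightarrow\varphi(u)\qquad\text{uniformly in }u\in V.
\]

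Now let $\phi(t,u)=\sum_jg_j(t)\varphi^j(u)$ be a finite sum with $\varphi^j\in\mathcal T$, and sample independently for each $j$. Almost surely the sampled directions are jointly generic. Substituting $u=\Pi x/s$ exhibits $\phi(\tau,\Pi x/s)$ as a uniform limit of combinations of ridge functions to which Lemma~\ref{lem:add} applies. By that lemma, \eqref{eq:ridge}, and the strong law of large numbers,
\begin{equation}\label{eq:lin}
L\big(\phi(\tau,\Pi x/s)\big)=\sum_j\int M_{g_j}(\theta/\kappa(\ell))\,d\sigma_j(\ell,\theta).
\end{equation}
Such $\phi$ form a dense subspace of $C_0([0,1]\times V)$, and \eqref{eq:lin} shows that its left side is linear on this subspace. Since $L$ is continuous and monotone, the Riesz representation theorem gives \eqref{eq:rep}.

Let $\eta$ be the first marginal of $\mu$. For continuous $h\ge0$ and $\varphi\in C_c(V)$ with $0\le\varphi\le1$, (L2) and (L4) give $\int h(t)\varphi(u)\,d\mu\le\int_0^1h$. Hence $\eta$ is dominated by Lebesgue measure.

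\underline{Step 3: the Fourier transform.} Let $\mu_g$ be the marginal of $g(t)\,d\mu$ on $V$, and let hats denote characteristic functions of measures. Integration by parts gives $\int\varphi_\ell'(\theta)M_g(\theta/\kappa)\,d\theta=\int\varphi_\ell(\kappa r)\,d\rho_g(r)$. So \eqref{eq:lin} for a single term becomes
\[
\int_V\psi(\xi)\,\hat\mu_g(\xi)\,d\xi=\int_V\psi(\xi)\,\hat\rho_g\big(\sgn(\xi_1)\kappa(\xi)\big)\,d\xi.
\]
The admissible $\psi$ span $C_c^\infty(V\setminus\{0\})$ over $\mathbb C$. Hence $\hat\mu_g(\xi)=\hat\rho_g(\sgn(\xi_1)\kappa(\xi))$ whenever $\xi_1\ne0$. Letting $\xi$ approach $\lambda(e_2-e_3)$ from both sides of $\{\xi_1=0\}$ shows that $\hat\rho_g$ is even. So $\rho_g$ is symmetric, and
\begin{equation}\label{eq:ft}
\hat\mu_g(\xi)=\hat\rho_g(\kappa(\xi))\qquad\text{for all }\xi\in V.
\end{equation}
At $\xi=0$ this says that $\int g\,d\eta=\rho_g(\R)$. With \eqref{eq:mass}, it gives the claimed mass of $\eta$.

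\underline{Step 4: no mass at the origin.} By \eqref{eq:ft}, for $\xi\ne0$ the image of $\mu_g$ under $u\mapsto\xi\cdot u/\kappa(\xi)$ is $\rho_g$. Thus $\mu_g(\xi^\perp)=\rho_g(\{0\})$. Averaging over unit vectors $\xi$ gives $\mu_g(\{0\})=\rho_g(\{0\})$. In particular, $\mu\{u=0\}=\rho_1(\{0\})$ does not depend on $n$, and we may estimate it in any dimension.

Choose $\varphi\in C_c(V)$ with $0\le\varphi\le1$ and $\varphi(0)=1$, supported in $\{\range(u)<\delta\}$. Put $f=\varphi(\Pi x/s)$. Then $\rho_1(\{0\})\le L(f)$, and wherever $f\ne0$ we have
\[
\range(x)<\delta s\le\delta m\range(w).
\]
Let $N\ge2$ be an integer.

Under i, take $n=2N$ and $\delta=1/(16m^2N^2)$. Put $s'=\sum_{j\le N}|x_{2j-1}-x_{2j}|\le N\range(x)$. Then $f\le\ind[\range(w)>16mNs']$. Apply Lemma~\ref{lem:tight} with the $2m$ variables $w$ in the role of $y$, and these $N$ pairs in the role of $w$. By \eqref{eq:S}, $L(f)\le112m^2/N$.

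Under ii, take $n=1+2mN$ and $\delta=1/(2m)$. Where $f\ne0$, all the variables among $(x,w)$ that are farthest from $x_1$ belong to $w$. Divide $x_2,\dots,x_n$ into $N$ blocks of size $2m$, and exchange $w$ with each block in turn. Together with $f$, this produces $N+1$ functions with values in $[0,1]$, no two of which are nonzero at the same point. They have the same value of $L$ by (L3). Linearity and monotonicity give $L(f)\le1/(N+1)$.

In both cases, letting $N\to\infty$ gives $\rho_1(\{0\})=0$. So $\mu\{u=0\}=0$ for every $n$, and consequently $\rho_g(\{0\})=0$ for every $g$.

\underline{Step 5: the direction of $u$.} We use a device from the theory of distributions whose characteristic functions depend on a norm; compare \cite{CKS}. Let $C$ be a standard Cauchy variable, independent of everything else. Consider the distribution of $|C|u$ when $u$ is distributed according to $\mu_g$, and that of $\frac12|r|\,\Pi Z$ when $r$ is distributed according to $\rho_g$. By \eqref{eq:ft} and the symmetry of $\rho_g$, both measures have characteristic function
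\[
\xi\mapsto\int e^{-|r|\kappa(\xi)}\,d\rho_g(r),
\]
so they are equal. Multiplication by a positive scalar preserves directions, and neither $\mu_g$ nor $\rho_g$ has an atom at zero. Hence the image of $\mu_g$ under $u\mapsto u/|u|$ is $\rho_g(\R)\,\nu=(\int g\,d\eta)\,\nu$. The polynomials $g$ span a dense subspace of $C[0,1]$, so the image of $\mu$ is $\eta\otimes\nu$.
\end{proof}

\subsection{Main Proof}
\begin{proof}[Proof that i and ii each imply iii]
Let $F$ be a model on $[0,1]^n$. After adding unused variables and permuting, it suffices to assume $n\ge3$ and show that $A_1(F)=\E\,\Gamma_1(U,\Pi Z)$. Use the version of $\nabla F$ from Lemma~\ref{lem:tangent}. Choose $c\ne0$ and $d$ so that $f=c\,\partial_1F+d$ takes values in $[0,1]$. Put $f_0=c\,\Gamma_1+d$ and $G=cF+d\,x_1$. By (L2), our goal is
\begin{equation}\label{eq:goal}
L(f)=\int_0^1\!\!\int f_0\,d\nu\,dt.
\end{equation}

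We first show that a penalty away from the diagonal does not change $L(f)$. The polynomial $Q(y)=2|y|^2\sum_jy_j+2n\sum_jy_j^3$ on $\R^n$ satisfies
\[
\partial_iQ(y)\ge2|y|^2-4\sqrt n\,|y_i|\,|y|+6ny_i^2\ge|y|^2.
\]
For $K\ge0$, compare $G(x)$ with $G(x)+KQ(x-\tau\one)$. They agree on the diagonal, and both give $\tau$ zero attribution by (L4). By (L1), their attributions to $x_1,\dots,x_n$ have the same sum. By (L2), each of these attributions is at least as large for the second model. They are therefore equal, and in particular
\begin{equation}\label{eq:local}
L\big(f+K\,\partial_1Q(x-\tau\one)\big)=L(f).
\end{equation}

Fix $m$ and $\delta>0$. Let $\Omega'=\Omega\setminus\{u=0\}$, and take $\phi\in C_c(\Omega')$ with $0\le\phi\le f_0$. Suppose that $s>0$ and that $(\tau,u)$ lies in the support of $\phi$, where $u=\Pi x/s$. Then $x=t\one+su$, where $t$ is the mean of $x$, and
\[
|t-\tau|\le|x-\tau\one|,\qquad s\,|u|\le|x-\tau\one|.
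\]
On the support of $\phi$, $|u|$ is bounded away from zero. So Lemma~\ref{lem:tangent}(a) and the continuity of $f_0$ give a constant $r>0$ such that $f(x)\ge f_0(\tau,u)-\delta$ at all such points with $|x-\tau\one|<r$. Since $f\ge0$ and $\phi\le1$, it follows that a.e.\ on the whole cube
\[
\phi(\tau,\Pi x/s)\le f(x)+\delta+r^{-2}\,\partial_1Q(x-\tau\one).
\]
By \eqref{eq:rep}, \eqref{eq:local}, and (L2), we obtain $\int\phi\,d\mu\le L(f)+\delta$. Let $\delta\downarrow0$ and take the supremum over $\phi$. Since $\nu$ is absolutely continuous on the sphere, $\Omega'$ has full measure for $dt\otimes\nu$. Lemma~\ref{lem:measure} and the bounds $0\le f_0\le1$ then give
\[
L(f)\ge\int_{\Omega'}f_0\,d\mu=\iint f_0\,d\nu\,d\eta\ge\int_0^1\!\!\int f_0\,d\nu\,dt-\frac{224}m.
\]
By (L3), $L(f)$ does not depend on $m$. Letting $m\to\infty$ proves the inequality ``$\ge$'' in \eqref{eq:goal}. The same argument applies to $1-f$, and $L(1-f)=1-L(f)$ gives the reverse inequality. Hence \eqref{eq:goal} holds, and $A=\MG$.
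\end{proof}

\end{document}
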